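# A Computational Phase Transition for Couplings in a Caricature of a Spin Glass

Claude

*Autonomous unpublished manuscript*

How many evaluations of the energy does it take to simulate two Gibbs Samplers that meet? We study this question for $N$ Ising spins whose configurations independently have energy $-\log N$ with probability $N^{-\gamma}$ and $0$ otherwise, where $0<\gamma<1$. We assume that the inverse temperature satisfies $1+\gamma<\beta\le\infty$, that the starting points are independent equilibrium samples, and that the meeting is due by a time between $33N^{1+\gamma}\log N$ and $N^\theta$, with $\theta<\beta$ fixed. We show that the dynamics has mixed by then, so successful couplings exist. Their cost has a transition at $\gamma=1/3$. For $\gamma<1/3$ we construct a coupling that uses polynomially many evaluations. For $\gamma>1/3$ the least cost among all couplings, Markovian or not, is $\exp(N^{(3\gamma-1)/2+o(1)})$. If the two samplers may share only their random numbers, the least cost is $\exp(N^{\gamma+o(1)})$. Marginals are required to be correct up to $o(1)$ in total variation, and only energy evaluations are counted.

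**KEY WORDS:** Gibbs Sampler; non-Markovian coupling; random medium; query complexity; second moment method.

## INTRODUCTION

The coupling inequality bounds the distance between the laws of two Markov chains by the probability that they have not met. For a maximal coupling it is an equality [8]. In a simulation, however, a coupling has to be produced by a procedure that sees only a small part of the energy landscape. This paper is about what that restriction costs.

We work with the two-valued random-energy model of Cassandro, Galves and Picco [5]. Frigessi and den Hollander [7] proved that, for $\gamma<1$ and $\beta>\gamma$, two Gibbs Samplers driven by the same updating noise need a time $\exp(\Theta(N^{1-\gamma}))$ to come within distance $N/4$. In their Section 1.3 they comment that optimal couplings tend to be intractable, and record the belief that natural couplings lose little. This raises the question of how far their coupling time can be reduced by any coupling that can be simulated.

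We answer it for $\beta>1+\gamma$, equilibrium starting points, and deadlines between $33N^{1+\gamma}\log N$ and $N^\theta$, $\theta<\beta$. Cost means the number of energy evaluations, and errors $o(1)$ in the marginals are allowed.

A. The dynamics mixes before the deadline, so a maximal coupling succeeds.

B. For $\gamma<1/3$ there is a successful coupling of polynomial cost. For $\gamma>1/3$ the least cost is stretched exponential, with exponent $(3\gamma-1)/2$.

C. Couplings that act only through common random numbers, as the one in [7] does, have stretched-exponential cost for every $\gamma\in(0,1)$. The exponent is $\gamma$.

Thus for $\gamma>1/3$ every coupling of polynomial cost gives a trivial bound at times when the true distance is already $o(1)$.

Kumar and Ramesh [10] showed that all Markovian couplings of a rapidly mixing chain can be slow. Hayes and Vigoda [9] obtained improved mixing bounds from a non-Markovian coupling. Our lower bounds cover both kinds. The closest result on cost is due to Angel, Benjamini, Ofek and Wieder [2]. For bond percolation on the cube with parameter $N^{-\gamma}$, they prove that a local search finds an open path between two given sites at polynomial cost if $\gamma<1/2$, but not if $\gamma>1/2$. We borrow their method of counting paths by repeated directions. Our algorithms need not be local, and the threshold moves to $1/3$ because both halves of the connecting path must look like random walks. See also [3] for the cost of accessing a random walk at prescribed times, and [1] for mixing under sparse bond percolation on the cube.

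The upper bounds use two known ideas. One is to control second moments by overlaps of paths, as in [4, 6]. The other is the backtracking sampler of Sinclair and Jerrum [12], which was analyzed under average-case hypotheses by Rohatgi *et al.* [11]. We prove the versions that we need.

Section 1 contains the definitions, the theorems and an explanation of the exponents. Section 2 reduces the problem to a walk on the low-energy sites. Section 3 proves the lower bounds. Section 4 develops the tools for the upper bounds, which are proved in Section 5.

## 1. MODEL AND THEOREMS

### 1.1. Random Energy and Dynamics

Identify the configuration space $\Sigma$ with the subsets of $\{1,\dots,N\}$. Write $x\oplus y$ for the symmetric difference, so that $|x\oplus y|$ is the Hamming distance. The neighbor of $x$ in *direction* $i$ is $x^i=x\oplus\{i\}$.

Fix $0<\gamma<1$ and put $p=N^{-\gamma}$. Independently, each site is *black*, with $H(x)=-\log N$, with probability $p$, and otherwise *white*, with $H(x)=0$. Let $\eta(x)$ be the indicator that $x$ is black. The law of $H$ is $\bar P$, with expectation $\bar E$.

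The Gibbs Sampler picks $i$ uniformly and moves from $x$ to $x^i$ with probability $(1+e^{\beta[H(x^i)-H(x)]})^{-1}$. Its equilibrium is $\pi_H\propto e^{-\beta H}$. We allow $\beta=\infty$, in which case $\pi_H$ is uniform on the black sites. Let $P^H_x$ be the law of the first $T$ steps from $x$.

### 1.2. Coupling Algorithms

A *coupling algorithm of cost $Q$* receives two sites $x,y$. It may use random numbers and unlimited computation, and it may evaluate $H$ at $Q$ sites, chosen adaptively anywhere in $\Sigma$. It returns sequences $X=(X_0,\dots,X_T)$ and $Y=(Y_0,\dots,Y_T)$ with $X_0=x$ and $Y_0=y$.

Draw $H$ from $\bar P$, and then $x,y$ independently from $\pi_H$. With $\|\cdot\|$ denoting total variation distance, define

$$
\mathrm{err}=\mathbb P(X_T\ne Y_T)+\mathbb E\|\mathrm{Law}(X\mid H,x,y)-P^H_x\|+\mathbb E\|\mathrm{Law}(Y\mid H,x,y)-P^H_y\|. \tag{1.1}
$$

The coupling inequality reads

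$$
\mathbb E\|P_x^H(X_T\in\cdot)-P_y^H(Y_T\in\cdot)\|\le\mathrm{err}. \tag{1.2}
$$

We say that the algorithm uses *common noise* if $X$ and $Y$ are computed by two separate procedures with the same random numbers, one receiving only $x$ and the other only $y$. Each procedure may read all the random numbers in advance and make its own evaluations.

### 1.3. Theorems

Throughout, $0<\gamma<1$ and $1+\gamma<\theta<\beta\le\infty$ are fixed, $N\to\infty$, and

$$
33N^{1+\gamma}\log N\le T\le N^\theta. \tag{1.3}
$$

**Theorem 1.** $\mathbb E\|P^H_x(X_T\in\cdot)-\pi_H\|\to0$.

**Theorem 2.**

(i) If $\gamma<1/3$, there are a constant $C$ and a coupling algorithm of cost $N^C$ with $\mathrm{err}\to0$.

(ii) If $\gamma\ge1/3$ and $\kappa>(3\gamma-1)/2$, there is a coupling algorithm of cost $\exp(N^\kappa)$ with $\mathrm{err}\to0$.

(iii) If $0<\kappa<(3\gamma-1)/2$, every coupling algorithm of cost $\exp(N^\kappa)$ has $\mathrm{err}\ge1-o(1)$.

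**Theorem 3.**

(i) If $\kappa>\gamma$, there is a common-noise algorithm of cost $\exp(N^\kappa)$ with $\mathrm{err}\to0$.

(ii) If $0<\kappa<\gamma$, every common-noise algorithm of cost $\exp(N^\kappa)$ has $\mathrm{err}\ge1-o(1)$.

The lower bounds use only the second inequality in (1.3). At $\beta=\infty$ they therefore hold for every polynomial deadline.

### 1.4. Discussion

Under (1.3) both samplers stay on black sites. At distance $d$ from a target, a sampler has about $dp$ black neighbors that are closer to it. Direct steering therefore fails at $d\approx N^\gamma$. With common noise, the meeting point is in effect a prescribed target, which explains Theorem 3.

Two samplers that communicate can also move in parallel while they look for a place to meet. Suppose that each makes $3b$ jumps, where $b=N^\kappa$. Let $2b$ of the directions be shared, in any order, and let the other $b$ remove disagreements. The expected number of black pairs of such paths is roughly

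$$
N^{2b}b^{4b}p^{6b}=(Nb^2p^3)^{2b}.
$$

It must be large for the search to succeed. In addition, a typical walk must have a partner, or the marginals will be wrong. Counting backward in time, the expected number of partners of a given path is roughly

$$
N^bb^{2b}p^{3b}=(Nb^2p^3)^b.
$$

Both numbers are large when $\kappa>(3\gamma-1)/2$. Sharing a larger fraction of the directions increases the first and decreases the second.

We do not treat $\beta\le1+\gamma$ or deadlines beyond $N^\beta$, where white sites come into play. We also do not decide whether the cost is polynomial at $\gamma=1/3$, or whether Theorem 2(i) can be achieved with exact marginals or in polynomial running time.

## 2. THE BLACK WALK

### 2.1. Reduction

Let $\deg(x)$ be the number of black neighbors of $x$. The *black walk* has the kernel

$$
P(x,x^i)=\frac{\eta(x^i)}{2N},\qquad P(x,x)=1-\frac{\deg(x)}{2N}, \tag{2.1}
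$$

which is symmetric on the black sites. A step of the Gibbs Sampler from a black site differs from (2.1) only by moves to white sites, whose total probability is at most $N^{-\beta}$. Since $TN^{-\beta}\to0$, we may replace the Gibbs Sampler by the black walk.

With probability tending to one there are $(1+o(1))p2^N$ black sites, and the white sites have $\pi_H$-mass $O(N^{\gamma-\beta})$. Up to $o(1)$ in total variation we may therefore take $x,y$ independent and uniform on the black sites. To the same accuracy we may first choose $x,y$ uniformly in $\Sigma$, make them black, and color the other sites independently.

A *trajectory* $\omega$ is a finite sequence of sites in which every step is either idle or a *jump* to a neighbor. Let $B(\omega)$ be its set of sites, $k$ its number of jumps, and $h(x)$ its number of idle steps at $x$. Its weight is

$$
w(\omega)=\eta(\omega_0)\prod_tP(\omega_{t-1},\omega_t)=(2N)^{-k}\,1\{B(\omega)\text{ black}\}\,g_h,
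\qquad g_h=\prod_x\Big(1-\frac{\deg(x)}{2N}\Big)^{h(x)}. \tag{2.2}
$$

The *stationary walk* of a given duration is the joint law $\bar P(dH)\,w(\omega)/(p2^N)$. It is stationary in time and invariant under time reversal and the symmetries of the cube. Let $A(\omega)=\bar Ew(\omega)/(p2^N)$ be the law of its trajectory. Since $g_h$ is decreasing in $\eta$,

$$
\mathbb P(S\text{ is black}\mid\omega)\le p^{|S|}\qquad\text{if }S\cap B(\omega)=\emptyset. \tag{2.3}
$$

### 2.2. Regular Pieces

We fix $0<\varepsilon<(1-\gamma)/30$, small in terms of $\gamma$ and $\kappa$, and then an integer $r$, large in terms of $\varepsilon$ and $\theta$. Constants $c,C>0$ may depend on these choices but not on $N$. Put

$$
n=\lceil N^{1-\varepsilon}\rceil,\qquad s=\lceil 8n/p\rceil,\qquad t_*=\lceil p^{-1}\log^2N\rceil,\qquad \delta=\frac{\log^4N}{Np}.
$$

A *piece* is a trajectory of duration $s$. A jump is *simple* if no other jump of the piece has the same direction. A piece is *regular* if:

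(R1) it has between $n$ and $9n$ jumps, and never $t_*$ consecutive idle steps;

(R2) among any $r$ consecutive jumps, at most $\varepsilon r/4$ are not simple;

(R3) its last $4r$ jumps have distinct directions.

**Lemma 1.** Under $A$, conditions (R1) and (R2) fail with probability at most $N^{-\theta-1}$, and (R3) fails with probability at most $C\delta$. With probability $1-o(1)$, the first $r$ and the last $r$ jumps are simple.

*Proof.* By stationarity and the Chernoff bound, all visited sites have degree in $[Np/2,2Np]$, except with probability $e^{-cNp}$. At such a site the jump probability lies in $[p/4,p]$. Hence (R1) fails with probability smaller than any power of $1/N$.

Call a jump a *repeat* if its direction was used earlier. Stop the walk when it has made more than $9n$ jumps, or when its last $r$ jumps contain more than $\varepsilon r/8$ repeats. Before the stop, sites that are $\ell\ge r$ jumps apart are at distance at least $\ell/2$. So the current site has at most $r$ visited neighbors. By (2.3), given the trajectory so far, the next step is a repeat with probability at most $(r+9np)/2N\le5np/N$.

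A given time interval of length $rt_*$ thus contains at least $k$ repeats up to the stop with probability at most
$$(5rt_*np/N)^k\le N^{-\varepsilon k/2}.$$
Under (R1), any $r$ consecutive jumps lie in such an interval. Take $k=\lceil\varepsilon r/8\rceil$ and sum over the intervals. Time reversal gives the same estimate for jumps whose direction is used later. This proves the claim about (R2) when $r$ is large.

Taking $k=1$ for the first and last intervals gives the final assertion. Finally, a step uses one of the preceding $4r$ directions with probability at most $2r/N$. Summing over the last $4rt_*$ steps gives the claim about (R3). ∎

## 3. PROOF OF LOWER BOUNDS

In this section $0<\kappa<\gamma$ and $b=\lceil N^\kappa\rceil$. A *path* is a trajectory without idle steps.

### 3.1. Typical Trajectories

**Lemma 2.** With probability $1-o(1)$, the stationary walk of duration $T$ has the following properties.

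(T1) Any $\ell\le2b$ consecutive jumps use at least $\ell-\varepsilon b$ different directions.

(T2) Let $t\le T$, and let $E$ be the set of directions of the last $2b$ jumps up to time $t$ (of all of them, if there are fewer). Suppose that a black path of length $\ell\le2b$ starts at $X_t$, contains at least $\ell-\varepsilon b$ sites outside $\{X_0,\dots,X_t\}$, and makes $k$ steps with directions in $E$. Then
$$
(1-\kappa)k\le(1-\gamma)\ell+2\varepsilon b. \tag{3.1}
$$

*Proof.* For (T1), extend the walk beyond time $T$ and apply (R1) and (R2) to the piece starting at each $t\le T$.

For (T2), condition on $X_0,\dots,X_t$. There are at most $2^\ell N^{\ell-k}(2b)^k$ paths with given $\ell$ and $k$. By (2.3), the expected number of those that are black and have enough new sites is at most
$$C^bN^{(1-\gamma)\ell-(1-\kappa)k+\varepsilon b}.$$
If (3.1) fails, this is at most $C^bN^{-\varepsilon b}$. Sum over $t,\ell,k$. ∎

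Call a black trajectory *typical* if it satisfies (T1) and (T2). By (1.1) and Lemma 2, the lower bounds follow once we show that

$$
\mathbb P(X\text{ and }Y\text{ are typical and }X_T=Y_T)\to0. \tag{3.2}
$$

### 3.2. Unexplored Stretches

Let the algorithm also evaluate all sites of its output. List the known sites in the order in which they become known, as $z_1=x,z_2=y,z_3,\dots$, and put $Z_t=\{z_1,\dots,z_t\}$. The list has at most $e^{2b}$ entries.

**Lemma 3.** With probability $1-o(1)$ the following holds for all $t$ and all $u,v\in Z_t$. If a black path from $u$ to $v$ of length $\ell\le2b$ contains at least $\ell-3\varepsilon b$ sites outside $Z_t$, and uses $k$ different directions outside $u\oplus v$, then
$$
(1-\kappa)k>(\gamma-\kappa)\ell-4\varepsilon b. \tag{3.3}
$$

*Proof.* Given the history up to the evaluation of $z_t$, the colors outside $Z_t$ are independent with density $p$. To specify a path, choose the positions and values of the first uses of the $k$ outside directions. Every other step has at most $4b$ choices, because its direction lies in $u\oplus v$ or has been used before. The expected number of black paths in question is therefore at most
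$$
2^\ell N^k(4b)^{\ell-k}p^{\ell-3\varepsilon b}\le C^bN^{(1-\kappa)k-(\gamma-\kappa)\ell+3\varepsilon b}.
$$
If (3.3) fails, this is at most $C^bN^{-\varepsilon b}$. Sum over $\ell$, $k$ and the at most $e^{6b}$ triples $(t,u,v)$. ∎

**Lemma 4.** Let $\Gamma$ be a path all of whose sites are eventually listed. Suppose that its ends lie in $Z_{t_0}$, and that it has a subpath of length greater than $2b$ with no interior site in $Z_{t_0}$. Then for some $t$ it has a subpath of length in $[b,2b]$ with both ends in $Z_t$ and no interior site in $Z_{t-1}$.

*Proof.* Mark the indices of $\Gamma$ whose sites lie in $Z_{t_0}$. Mark the others one at a time, in the order in which their sites are listed. The largest gap between consecutive marks starts above $2b$ and ends at $1$. A new mark at worst halves it, so at some moment it lies in $[b,2b]$. ∎

### 3.3. Proof of Theorems 2(iii) and 3(ii)

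*Proof of Theorem 2(iii).* With probability $1-o(1)$, the conclusion of Lemma 3 holds and $|x\oplus y|>2b$. We show that the event in (3.2) is then impossible.

Suppose that it occurs, and let $z$ be the first site of $X$ that belongs to $Y$. Let $\Gamma$ follow the jumps of $X$ from $x$ to $z$, and then those of $Y$ backward from its first visit to $z$. The two halves have only $z$ in common.

Apply Lemma 4 with $t_0=2$. The resulting subpath has $\ell_1$ steps in the first half and $\ell_2$ in the second, with $\ell=\ell_1+\ell_2\in[b,2b]$. By (T1) it has at least $\ell-2\varepsilon b$ distinct sites, and at most three of them lie in $Z_t$. So (3.3) holds.

Each of the $k$ outside directions is used at least twice. By (T1), at most $2\varepsilon b$ of them are used twice within one half. Hence the number $k'$ of directions used in both halves is at least $k-2\varepsilon b$.

If $k'>0$, both portions of the subpath end at $z$. Apply (T2) to $X$, with the portion of $Y$ as the path, and then with the roles exchanged. This gives
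$$(1-\kappa)k'\le(1-\gamma)\min(\ell_1,\ell_2)+2\varepsilon b.$$
In all cases, therefore,
$$
(1-\kappa)k\le\tfrac12(1-\gamma)\ell+4\varepsilon b.
$$
Together with (3.3), this yields $\big(\tfrac{3\gamma-1}{2}-\kappa\big)\ell<8\varepsilon b$, which is false for small $\varepsilon$. ∎

*Proof of Theorem 3(ii).* First run the procedure for $Y$ and evaluate the sites of $Y$. Let $t_0$ be the length of the list at that moment.

If the color of $x$ were left unconditioned, the sites examined in this stage would be independent of $x$. With probability $1-o(1)$ they would all be at distance more than $N/4$ from $x$, and making $x$ black would then not change the run. So the same distance bound holds in our model.

On the event in (3.2), Lemma 4 now applies to the path of $X$ after its last visit to $x$. By (T1), the resulting subpath satisfies the hypothesis of Lemma 3 and has $k\le\varepsilon b$. Then (3.3) gives $(\gamma-\kappa)\ell<5\varepsilon b$, which is false for small $\varepsilon$. ∎

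## 4. OVERLAPS AND SAMPLING

For the upper bounds we first choose trajectories and then draw a medium that fits them. This section shows how to reverse that order, using only estimates on intersections of paths.

### 4.1. Second Moment Estimate

A *figure* $\varphi$ is a trajectory with at most $18n$ jumps and never $2t_*$ consecutive idle steps, such that

$$
\text{sites at least }8r\text{ jumps apart are at distance more than }2r. \tag{4.1}
$$

It may include one extra site, its *center*, at distance more than $2r$ from the trajectory. Regular pieces are figures. The set $B(\varphi)$ of sites of a figure has at most $N$ elements, and at most $C$ in any ball of radius $r$.

A *part* $\xi$ of $\varphi$ is obtained by erasing the steps in one time interval. The center and the sites at the cuts are kept. An end of the trajectory that lies in the erased interval may be kept or dropped. Weights of figures and parts are products of the weights (2.2) of their components, an isolated site $u$ having weight $\eta(u)$. If $\zeta$ is the erased trajectory, then $w(\varphi)=w(\xi)w(\zeta)$. Put $L=w/\bar Ew$, and read $0/0$ as $0$.

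**Lemma 5.** Let $\varphi,\tilde\varphi$ be figures with a common part $\xi$, and let $K=|(B(\varphi)\cap B(\tilde\varphi))\setminus B(\xi)|$. Then
$$
\bar E\,\frac{L(\varphi)L(\tilde\varphi)}{L(\xi)}\le(1+C\delta)(2/p)^K.
$$

*Proof.* 1. Put $\rho_h(v)=N^{-1}\sum_{x\sim v}h(x)$. Turning $v$ from white to black multiplies $g_h$ by a factor in $[e^{-\rho_h(v)},1]$. Let $G(h,S)=\bar E(g_h\mid S\text{ black})$. We claim that

$$
1\le\frac{G(h+h',S)}{G(h,S)G(h',S)}\le\exp\Big(2p\sum_v\rho_h(v)\rho_{h'}(v)\Big). \tag{4.2}
$$

To see this, replace the colors seen by $g_{h'}$ by independent copies, one site $v\notin S$ at a time. Given all other variables, let $a,a'$ be the two factors at $v$. The ratio of the expectations before and after the replacement is
$$
1+\frac{p(1-p)(1-a)(1-a')}{(1-p+pa)(1-p+pa')}\in[1,\,1+2p\rho_h(v)\rho_{h'}(v)].
$$

2. Write $B,\tilde B,B_0$ for the sets of sites of $\varphi,\tilde\varphi,\xi$. Let $h,h_0,h'$ count the idle steps of $\varphi$, of $\xi$, and of the trajectory $\tilde\zeta$ erased from $\tilde\varphi$. The expectation in the lemma equals
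$$
p^{-K}\,\frac{G(h+h',B\cup\tilde B)\,G(h_0,B_0)}{G(h,B)\,G(h_0+h',\tilde B)}.
$$
Apply (4.2) in the numerator and the denominator. Since $G(h,S)$ decreases in $S$, we get the upper bound
$$
p^{-K}\exp\Big(2p\sum_v\rho_h(v)\rho_{h'}(v)+\sum_{v\in\tilde B\setminus B_0}\rho_{h_0}(v)\Big).
$$

3. By (4.1), all idle counts are at most $Ct_*$, and there are at most $C$ equal or adjacent pairs of sites between $\xi$ and $\tilde\zeta$. So the second sum is at most $Ct_*/N\le C\delta$.

Only pairs of sites in $B\times B(\tilde\zeta)$ with a common neighbor contribute to the first sum. There are at most $K+C$ equal pairs, each with $N$ common neighbors. There are at most $CN$ pairs at distance two, each with two. The first term is therefore at most $Cpt_*^2(K+1)/N\le C\delta(K+1)$. ∎

An *ensemble* is a probability distribution $m$ on figures that does not depend on $H$. Its *planted law* is $\bar P(dH)\,m(\varphi)L(\varphi)$. Suppose that a part $\xi(\varphi)$ is selected in each figure. Let $m(\xi)$ be its distribution, and define

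$$
\mu(\xi)=\sum_{\varphi:\,\xi(\varphi)=\xi}m(\varphi)L(\varphi),\qquad f(\xi)=m(\xi)L(\xi),\qquad M(\xi)=\mathbb E(2/p)^K.
$$

In the last formula $\varphi,\tilde\varphi$ are independent with law $m(\cdot\mid\xi)$. We call $M(\xi)$ the *overlap*. Note that $f(\xi)$ can be computed from $N(N+1)$ evaluations. Lemma 5 gives

$$
\bar E\,\frac{\mu(\xi)^2}{f(\xi)}\le(1+C\delta)\,m(\xi)M(\xi). \tag{4.3}
$$

Both $\mu$ and $f$ have expected total mass one. By Cauchy–Schwarz,

$$
\bar E\sum_\xi|\mu(\xi)-f(\xi)|\le\big((1+C\delta)\max_\xi M(\xi)-1\big)^{1/2}. \tag{4.4}
$$

### 4.2. Sampling by Backtracking

Suppose that each figure is revealed through an increasing sequence of parts, ending with the whole figure. The initial segments of these sequences are the nodes of a forest, whose leaves correspond to the figures. Define $m,\mu,f,M$ at a node by using the figures below it and its last part. Then (4.3) holds at every node.

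**Lemma 6.** Suppose that the depth, the numbers of children and the overlaps of all nodes are at most an integer $D\ge N$. There is an algorithm of cost $D^C$ that takes a root $o$ and returns a figure below it, with the following property. If $(H,o)$ has its planted law, then $H$ and the output have the planted law up to $1/N$ in total variation.

*Proof.* 1. With sums over the proper descendants of $o$, put
$$
V=\sum_\xi f(\xi),\qquad W=\sum_\xi\frac{\mu(\xi)^2}{\mu(o)^2f(\xi)}.
$$
Under the planted law, $\mathbb E[V/\mu(o)]\le D$, and $\mathbb E[W\mu(o)]\le2D^2$ by (4.3). Outside an event of probability $3D^{-2}$, we thus have $V\le D^3\mu(o)$ and $VW\le D^7$.

2. Give the edge from $\xi$ to its parent the conductance $f(\xi)$. Delete the nodes with $f(\xi)=0$; the functions $f$ and $\mu$ vanish on them and on their descendants. Let $a(\xi)$ be the total conductance at $\xi$, and let $S$ be the kernel of the associated random walk with holding probability $1/2$. Put $t=D^{18}$ and $g=S^t(o,\cdot)/a(\cdot)$.

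Write $\nabla g(\xi)$ for the difference of $g$ between $\xi$ and its parent. The spectrum of $S$ lies in $[0,1]$, so
$$
g(o)\ge\frac1{2V},\qquad \sum_\xi f(\xi)\,\nabla g(\xi)^2\le\frac{2}{a(o)}\max_{0\le q\le1}q^{2t}(1-q)\le\frac1{t\,a(o)}.
$$
Cauchy–Schwarz over the children of $o$ gives $1/a(o)\le W$. A second application gives
$$
\sum_\varphi\frac{\mu(\varphi)}{\mu(o)}|g(\varphi)-g(o)|\le\sum_\xi\frac{\mu(\xi)}{\mu(o)}|\nabla g(\xi)|\le\frac W{\sqrt t}\le\frac{2g(o)}{D^2}.
$$

3. At a leaf, $a=f=\mu$, so $S^t(o,\varphi)=\mu(\varphi)g(\varphi)$. After $t$ steps the walk is therefore at a leaf with probability at least $1/(4D^3)$. Conditionally on this, its law is within $CD^{-2}$ of $\mu(\cdot)/\mu(o)$.

Make $D^4$ independent runs and return the first leaf obtained, or an arbitrary leaf if there is none. Each step needs at most $D+1$ values of $f$. ∎

### 4.3. Intersection Estimate

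**Lemma 7.** Let $B$ be the set of sites of a figure. Let $x_0,\dots,x_k$, $k\le N$, be a random path with fixed $x_0$ and directions $e_1,\dots,e_k$. Let $N^\varepsilon\le d\le N$. Suppose that there is a fixed set of *free* indices such that:

(a) any $\ell\ge r$ consecutive indices include at least $(1-\varepsilon)\ell$ free ones;

(b) if $i$ is free, then given $e_1,\dots,e_{i-1}$, each value of $e_i$ has probability at most $1/d$;

(c) if $i$ is free and $0<|i-j|\le3r$, then $e_i\ne e_j$.

Call $i\ge1$ a *hit* if $x_i\in B$, and let $K$ be the number of hits. If $1\le\lambda\le d^{1-2\varepsilon}$, then $\mathbb E\lambda^K\le C\lambda^r$. If also the first $r$ indices are free, then $\mathbb E\lambda^K\le1+C\lambda/d$.

*Proof.* A *long block* is an interval $I=(i,i+\ell]$ with $r\le\ell<2r$. Let $F_I$ be the event that, for some $y\in B$ with $|y\oplus x_i|\le3r$, the set $y\oplus x_i$ contains all free directions of $I$. Given $e_1,\dots,e_i$, its probability is at most $q_I=N(3r/d)^{(1-\varepsilon)\ell}$. For large $r$,
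$$
\sum_{I\text{ long}}\lambda^{|I|}q_I\le CN^2d^{-\varepsilon r}\le C/N.
$$

A *short block* is $I=[1,\ell]$ with $\ell<r$, and then $F_I=\{x_\ell\in B\}$. Put $q_I=\mathbb P(F_I)$. If the first $r$ indices are free, then $q_I\le C(r/d)^\ell$, because $B$ has at most $C$ sites within distance $r$ of $x_0$.

Take the union of the intervals $(i-r,i]\cap[1,k]$ over all hits $i$. It has at least $K$ elements. A component of length less than $r$ is a short block that ends in a hit. Every other component can be cut into long blocks, each with a hit at its right end or fewer than $r$ indices later. By (c), $F_I$ holds for all these blocks.

Sum over all families of disjoint blocks, and condition successively from left to right. This gives
$$
\mathbb E\lambda^K\le\Big(1+\sum_{I\text{ short}}\lambda^{|I|}q_I\Big)\prod_{I\text{ long}}\big(1+\lambda^{|I|}q_I\big),
$$
and both bounds follow. ∎

## 5. PROOF OF UPPER BOUNDS

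From now on $\lambda=N^{\gamma+2\varepsilon}$. For large $N$,
$$
(2/p)^{1/(1-\varepsilon)}\le\lambda\le(cn)^{1-2\varepsilon}.
$$

All overlaps are estimated in the same way. We fix $\varphi$ and put $B=B(\varphi)$. We condition $\tilde\varphi$ to lie in a class of figures that differ only by a relabeling of directions and have the same revealed part. By the symmetry of $A$, the ensemble is uniform on each class. We then count the hits of $B$ by the erased trajectory of $\tilde\varphi$. This count, also denoted by $K$, bounds the quantity $K$ of Lemma 5.

### 5.1. A Piece with Given Ends

**Lemma 8.** Let $m$ be $A$ conditioned on the piece being regular with its first $r$ and last $r$ jumps simple. The overlap of the part consisting of the two ends is $1+o(1)$, uniformly. If $\gamma<\kappa<1$ and $\varepsilon$ is small, then Lemma 6 applies with these parts as roots and $D=\lceil\exp(N^\kappa)\rceil$.

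*Proof.* Permute the directions of the simple jumps uniformly among themselves. This preserves both ends. Cut the sequence of jumps into $\lceil1/\varepsilon\rceil$ portions of nearly equal length. Let $K_j$ count the hits, other than the two ends, that are not interior to portion $j$.

Expose the path from its start up to portion $j$, and then from its end back to portion $j$. At least $cn$ simple directions stay unexposed. Two applications of Lemma 7 give $\mathbb E\lambda^{K_j}\le1+C\lambda/n$. For some $j$ we have $K_j\ge(1-\varepsilon)K$, so
$$(2/p)^K-1\le\sum_j(\lambda^{K_j}-1).$$
This proves the first claim.

For the second, reveal the piece backward from $\omega_s$, one step at a time. At any node, permute the directions of the erased simple jumps. Choose $\gamma<\kappa'<\kappa$, put $d=N^{\kappa'}$, and take $\varepsilon$ so small that $\lambda\le d^{1-2\varepsilon}$. Apply Lemma 7 backward, omitting the $\lceil2d\rceil$ earliest erased jumps, or all of them if there are fewer. The overlap is at most $C\lambda^{r+2d+1}\le\exp(N^\kappa)$. ∎

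### 5.2. Steering toward a Center

For a distribution $\nu$ on $\Sigma$, let $\sigma(\nu)$ be the following law of $(H,u,v)$. The site $u$ is uniform, $u\oplus v$ is independent of $u$ with law $\nu$, both sites are black, and the other colors are independent with density $p$. Write $\sigma_*$ when $\nu$ is uniform. Put
$$
J=\lceil4(N/n)\log N\rceil,\qquad T_0=(J+1)s\le33N^{1+\gamma}\log N.
$$

**Lemma 9.** Let $\nu_0$ be invariant under permutations of the directions and supported on sets of size between $n/2$ and $18n$. Draw $(H,u,v)$ from $\sigma(\nu_0)$, and run the black walk from $v$ for $Js$ steps, ending at $y$.

(i) The law of $(H,u,y)$ is within $o(1)$ of $\sigma_*$. This also holds with $J-1$ in place of $J$.

(ii) There is an algorithm of cost $N^C$ that, given $(u,y)$ with $(H,u,y)\sim\sigma_*$, generates the walk backward from $y$. The joint law of $H$, $u$ and the walk is within $o(1)$ of the one above.

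*Proof.* Let $\nu_j$ be the law of the $\oplus$-sum of a sample from $\nu_0$ and $j$ independent increments, each distributed as $\omega_0\oplus\omega_s$ under $A$.

1. *Ensembles.* Fix $1\le j\le J$. Draw $\omega\sim A$ and $\Delta\sim\nu_{j-1}$ independently, and take $u=\omega_0\oplus\Delta$ as center. Call $(u,\omega)$ *good* if $\omega$ is regular and both $\Delta$ and its complement contain at least $n/10$ directions not used by $\omega$.

No point has $\nu_{j-1}$-mass above $1/\binom N{\lceil n/2\rceil}$. So $n/5\le|\Delta|\le N-n/5$, except with probability $e^{-cn}$. Given its size, $\Delta$ is uniform. A given regular piece uses more than half of it with probability at most $2^{|\Delta|}(9n/N)^{|\Delta|/2}$, and the same bound applies to the complement. By Lemma 1, $(u,\omega)$ is good with probability at least $1-C\delta$.

Let $m_j$ be its law conditioned on being good. By (2.2), the planted law of $m_j$ is $\sigma(\nu_{j-1})$ followed by $s$ steps of the black walk, conditioned on being good.

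2. *Overlaps.* Take $(u,\omega_s)$ as root and reveal $\omega$ backward, one step at a time. At a node, apply a uniform permutation of the directions that fixes each revealed direction and preserves the set $u\oplus\omega_s$.

Lemma 7 applies to the erased path, read backward, with $d=n/10$ and the simple jumps free. So all overlaps are at most $C\lambda^r$. At the root, (R3) allows us to declare the first $r$ exposed jumps free as well. There the overlap is at most $1+C\lambda/n$.

3. *Composition.* Put $\delta'=N^{-(1-\gamma-3\varepsilon)/2}$. By (4.4), one piece of the walk carries $\sigma(\nu_{j-1})$ to $\sigma(\nu_j)$, up to an error $C\delta'$. By Lemma 6, the joint law of $(H,u,\omega)$ is reproduced up to $C\delta'$ by drawing $(H,u,\omega_s)$ from $\sigma(\nu_j)$ and running a sampler of cost $N^C$.

Run these samplers for $j=J,\dots,1$. Each uses only $H$, $u$ and the current site, so the errors add. Their sum is $CJ\delta'=o(1)$. It remains to show that $\nu_{J-1}$, and hence $\nu_J$, is within $o(1)$ of uniform.

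4. *Parity.* With probability $1-o(1)$, the position of the stationary walk at time $s-\lfloor1/p\rfloor$ and all its neighbors have degree in $[Np/2,2Np]$. The remaining steps then contain no jump with probability at least $c$, and exactly one jump with probability at least $c$. So each increment has either parity with probability at least $c$, and the parity under $\nu_{J-1}$ is asymptotically uniform.

5. *Mixing within a parity class.* With probability $1-o(1)$, all increments have sizes in $[n/2,9n]$. Condition on such sizes and on the initial sample. Start a second sum from a uniform set of the same parity, and split the difference of the two initial sets into pairs.

Whenever the first sum receives an increment, give the second its image under the permutation that swaps the two members of each surviving pair. A pair disappears from the difference when the increment contains exactly one of its members. This has probability at least $n/2N$. Some pair survives with probability at most $N(1-n/2N)^{J-1}=o(1)$. The second sum stays uniform on a parity class, which completes the proof. ∎

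*Proof of Theorem 1.* Let $\nu_0$ be the law of $\omega_0\oplus\omega_s$ in the ensemble of Lemma 8. By Lemmas 1 and 8 and (4.4), the stationary walk has $(H,X_0,X_s)$ within $o(1)$ of $\sigma(\nu_0)$. By Lemma 9(i), $(H,X_0,X_{Js})$ is within $o(1)$ of $\sigma_*$. In view of Section 2.1, this is the assertion at time $Js$. The distance to equilibrium does not increase afterward. ∎

### 5.3. Two Pieces That Meet

Choose $0\le\kappa<\gamma$ with $\kappa>(3\gamma-1)/2$, taking $\kappa=0$ when $\gamma<1/3$. Let $\varepsilon$ satisfy

$$
3\gamma-1-2\kappa+40\varepsilon<0, \tag{5.1}
$$

and also $\varepsilon<\kappa/2$ if $\kappa>0$. Put $b=\max(r,\lceil N^\kappa\rceil)$ and $R=\lceil24b/\varepsilon^2\rceil$.

Divide the jumps of a regular piece as follows. The *inner stretch* ends with the $R$th simple jump. It is followed by $\lfloor n/12b\rfloor$ *periods*, each ending with its own $3b$th simple jump. The rest is the *outer stretch*. The last $2b$ simple jumps of each period are called *shared*.

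Two regular pieces $\omega,\omega'$ with the same initial site $z$ are *matched* if, in each period, their shared jumps use the same set of directions. A simple jump is *private* if the other piece does not use its direction. We impose one more condition:

(P) In each piece, the first $r$ and last $r$ jumps are private, and among any $r$ consecutive jumps at most $\varepsilon r/2$ are neither private nor shared.

Let $m(\omega,\omega')$ be proportional to $A(\omega)A(\omega')$ on the matched pairs satisfying (P). Regard a pair as one trajectory from $u=\omega_s$ through $z$ to $v=\omega'_s$. It is a figure: for sites on opposite sides of $z$, (4.1) follows from the private jumps of the inner stretches.

In each piece, a period has at most $3(1+2\varepsilon)b\le4b$ jumps, of which at least $(1-\varepsilon)b$ are private. The inner stretch has at most $2R$ jumps, of which at least $R/2$ are private. The outer stretch has at least $n/3$ private jumps. In particular, $n/2\le|u\oplus v|\le18n$.

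**Lemma 10.**

(i) Under the planted law of $m$, each of $(H,\omega)$ and $(H,\omega')$ is within $o(1)$ of the stationary walk.

(ii) Under the same law, $(H,u,v)$ is within $o(1)$ of $\sigma(\nu_0)$, where $\nu_0$ is the law of $u\oplus v$ under $m$.

(iii) Lemma 6 applies with the roots $(u,v)$ and $D\le N^{Cb}$.

*Proof.* 1. *Marginals of $m$.* Draw two independent regular pieces from a common uniform site. Apply to the second a uniform permutation of the directions, conditioned to make the pair matched. The probability of matching is the same for all regular pairs. So the resulting law is proportional to $A(\omega)A(\omega')$ on matched pairs, and its marginals are $A(\cdot\mid\text{regular})$.

Any $k$ given simple jumps of one piece that are not shared all fail to be private with probability at most $(18n/N)^k$. Use this with $k=\lceil\varepsilon r/4\rceil$ and with $k=1$, together with Lemma 1. It follows that (P) has probability $1-o(1)$. Hence the marginals of $m$ are within $o(1)$ of $A$.

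2. *One period.* Fix the ends of a period in one piece. Put its private directions in uniformly random order, and independently its shared directions. We claim that the number $K'$ of hits in this period, read in either direction, satisfies

$$
\mathbb E\lambda^{K'}\le\Lambda:=N^{(3(\gamma-\kappa)+30\varepsilon)b}. \tag{5.2}
$$

Split the period after its $b$th simple jump. The two sections have fixed ends and are independent. It suffices to bound the contribution of a section of length $\ell\ge b$ by $N^{(\gamma-\kappa+6\varepsilon)\ell}$.

For $\kappa=0$ the trivial bound $\lambda^\ell$ is enough. For $\kappa>0$, apply Lemma 7 to the first $\lfloor(1-\varepsilon)\ell\rfloor$ jumps, with $d=\varepsilon b/2$ and with $\lambda_0=d^{1-2\varepsilon}\le\lambda$ in place of $\lambda$. The contribution is at most
$$
(\lambda/\lambda_0)^\ell\,C\lambda_0^{r+\varepsilon\ell+1}\le N^{(\gamma-\kappa+6\varepsilon)\ell}.
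$$

3. *Overlap given one piece.* Take $\xi=\omega$. Replace the private directions of the second piece by a uniform sequence of distinct directions not used by any other jump of the pair. At each choice at least $N/2$ directions are available. Also reorder the shared directions of the second piece uniformly in each period.

Expose the inner stretch, then the sets of private directions of successive periods, then the orders within the periods, and finally the outer stretch. By Lemma 7, each of the two stretches contributes a factor at most $C\lambda^r$ to $\mathbb E\lambda^K$.

Let $x_j$ be the site where period $j$ begins. Let $F_j$ be the event that, for some $y\in B$ with $|y\oplus x_j|\le8b$, the set $y\oplus x_j$ contains all private directions of period $j$. A hit in period $j+1$ requires $F_j$, whatever the orders. Given the earlier sets, $F_j$ has probability at most
$$
q=N(16b/N)^{(1-\varepsilon)b}\le N^{1-(1-\kappa-2\varepsilon)b}.
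$$
By (5.1), $q\Lambda\le N^{1-8\varepsilon b}\le1/N$. All periods together therefore contribute at most $\Lambda(1+q\Lambda)^n\le2\Lambda$. Thus $\mathbb E\lambda^K\le N^{7b}$.

Let $F$ be the event of a hit beyond the inner stretch. On $F$, all private directions of that stretch lie in $y\oplus z$ for some $y\in B$. Since $|y\oplus z|\le9n$,
$$\mathbb P(F)\le N(18n/N)^{R/2}\le N^{-\varepsilon R/3}.$$
Let $K_0$ count the hits in the inner stretch. By Hölder's inequality,

$$
\mathbb E(2/p)^K\le\mathbb E\lambda^{K_0}+(\mathbb E\lambda^K)\,\mathbb P(F)^\varepsilon. \tag{5.3}
$$

The first term is $1+o(1)$ by (P) and Lemma 7. The second is at most $N^{-b}$. Now (4.4), step 1 and symmetry give (i).

4. *The forest.* Start from the root $(u,v)$. Reveal the outer stretch of $\omega$ backward, one step at a time, and then that of $\omega'$. Next reveal the periods from the outside inward, one period of both pieces at each level. Finally reveal both inner stretches. Each jump is specified by a direction and a waiting time of at most $t_*$, so the depth and the numbers of children are at most $N^{Cb}$.

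At a given node, keep $u$ and $v$ fixed and make three uniform random changes:

- Permute the erased private directions of both pieces among themselves.
- Replace the erased shared directions by distinct directions not used by the other jumps.
- Reorder the shared directions in each erased period of the second piece.

Each piece is changed by a symmetry of the cube. The $\oplus$-sum of all directions is unchanged, so the pieces still meet. The node and the weight $m$ are preserved.

5. *Overlap at a node.* Expose what remains of the two outer stretches, one after the other. The private directions of the periods are still unexposed, so Lemma 7 applies with $d=n/20$. Each stretch contributes at most $C\lambda^r$.

Condition next on the set of private directions of every period in each piece. Then expose the shared sets from the outside inward. A hit in the next period inward requires that the current shared set lie in $y\oplus x'$. Here $x'$ is the outer end of the current period in one of the two pieces, $y\in B$, and $|y\oplus x'|\le8b$. The conditional probability of this is at most
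$$
q'=2N(16b/N)^{2b}\le2N^{1-2(1-\kappa-\varepsilon)b}.
$$

Given all the sets, the orders in the two pieces are independent. By (5.2), a period in which hits are possible contributes at most $\Lambda^2$. By (5.1), $q'\Lambda^2\le1/N$. So the periods contribute at most $2\Lambda^2$. The inner stretches contribute at most $\lambda^{4R}$. Hence $\mathbb E\lambda^K\le N^{Cb}$, which proves (iii).

6. *Overlap at the root.* Now let $K_0$ count the hits in the two outer stretches, and let $F$ be the event of any other hit. By (P) and Lemma 7, $\mathbb E\lambda^{K_0}=1+o(1)$.

If $F$ occurs at $y\in B$, then $y\oplus u$ contains all private directions of the first outer stretch and none of the second. Pair $\lfloor n/3\rfloor$ private jumps of the first stretch with private jumps of the second. Swapping the two directions in any pair preserves the law, so $\mathbb P(F)\le N2^{-\lfloor n/3\rfloor}$.

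Since $b\log N=o(n)$, (5.3) and step 5 show that the overlap at the root is $1+o(1)$. Now (4.4) gives (ii). ∎

### 5.4. Proof of Theorems 2(i), (ii) and 3(i)

It suffices to meet at time $T_0$. Afterward the two samplers move together, at the cost of one evaluation per step. If a subroutine receives an input on which it is undefined, its output is arbitrary; this event is included in the total variation errors.

*Proof of Theorem 2(i), (ii).* 1. We first describe the target law. Draw $(H,\omega,\omega')$ from the planted law of Section 5.3. Continue the two pieces by independent black walks of duration $Js$, and call their final sites $x$ and $y$. Let $X,Y$ be the time reversals of the two resulting trajectories. Then $X_{T_0}=Y_{T_0}=z$.

By Lemma 10(i), $(H,X)$ is within $o(1)$ of the stationary walk, and $(H,v)$ is within $o(1)$ of equilibrium. The proof of Theorem 1 gives mixing at time $Js$. So the conditional law of $y$, given $H$, $X$ and $v$, is on average within $o(1)$ of equilibrium.

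Thus, up to $o(1)$, the sites $x,y$ are independent equilibrium samples, and given $(H,x,y)$ the trajectory $X$ is a black walk from $x$. The same holds for $Y$. The target law therefore has $\mathrm{err}\to0$.

2. Given $x$ and $y$, the algorithm has three stages.

- Run the black walk from $x$ for $Js$ steps, and call its final site $u$.
- Use Lemma 9(ii), with center $u$ and with $\nu_0$ from Lemma 10, to lead $y$ to a site $v$.
- Use Lemmas 6 and 10(iii) to generate the two pieces with ends $(u,v)$, and traverse them toward $z$.

By reversibility, after the first stage $(H,u,y)$ is within $o(1)$ of $\sigma_*$, and the reversed trajectory is a black walk from $u$. By Lemma 9, after the second stage $(H,u,v)$ is within $o(1)$ of $\sigma(\nu_0)$, with independent black walks leading back to $x$ and $y$. By Lemmas 10(ii) and 6, the final output is within $o(1)$ of the target law.

The cost is at most $N^{Cb}$. For $\gamma<1/3$ we have $b=r$, so it is polynomial. For $\gamma\ge1/3$ it is $\exp(O(N^\kappa\log N))$, and $\kappa$ may be taken arbitrarily close to $(3\gamma-1)/2$. ∎

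*Proof of Theorem 3(i).* The common random numbers specify $N^2$ independent uniform sites. Both procedures evaluate them and select the first black one, $z$. Up to an error $o(1)$, the sites $x,y,z$ are independent equilibrium samples.

The first procedure uses Lemma 9(ii) to lead $x$ to a site $v$, with center $z$ and with $\nu_0$ as in the proof of Theorem 1. It then uses Lemmas 6 and 8 to generate a piece with ends $(z,v)$, and traverses it backward. By (4.4), the result is within $o(1)$ of the time reversal of a stationary walk started at $z$. This reversal is itself a stationary walk. Given $(H,x)$, the output is independent of $y$, so its marginal error in (1.1) tends to zero.

The second procedure does the same from $y$. With probability $1-o(1)$ both are at $z$ at time $T_0$. Applying Lemma 8 with an exponent between $\gamma$ and $\min(\kappa,1)$ makes the total cost at most $\exp(N^\kappa)$. ∎
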